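# Threshold and Complexity of the TEP Decoder for LDPC Ensembles over the BEC: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short analysis of the TEP decoder of Olmos, Murillo-Fuentes and Pérez-Cruz, which decodes over the binary erasure channel (BEC) by eliminating check nodes of degree one and two. For every code, its output is independent of the processing order and includes every bit recovered by belief propagation (BP). For every standard low-density parity-check (LDPC) ensemble with bounded degrees and positive design rate, its threshold equals the BP threshold. For these ensembles, if BP is run first, its expected complexity is linear at all erasure probabilities outside an explicit finite set, which has no point below the threshold. We show that this exception cannot be removed if the subsequent order is arbitrary. The proof exhibits one configuration at which the decoder must stop and controls it by counting paths, without following the graph evolution under TEP decoding.

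## I. Introduction

Low-density parity-check codes [2] owe their success to belief propagation, which decodes them at low cost. Over the BEC, BP can be run as the *peeling decoder* (PD), which repeatedly solves a check equation with a single unknown. Luby *et al.* [3] computed the degrees of the graphs that the PD produces, and from them the BP threshold $\epsilon_{\rm BP}$; see also [4]. For a fixed code, the failures of the PD are described by stopping sets [5].

In [1], Olmos, Murillo-Fuentes and Pérez-Cruz apply tree-structured expectation propagation [6] to this problem. They obtain the *TEP decoder*, which also uses equations with two unknowns. Their main result is that this decoder improves on BP at the same order of complexity. It has three parts:

1. The TEP solution does not depend on the processing order, and so it includes the BP solution [1, App. A].
2. The thresholds $\epsilon_{\rm TEP}$ and $\epsilon_{\rm BP}$ agree for the regular and optimized ensembles examined there. Whether some practical ensemble has $\epsilon_{\rm TEP}>\epsilon_{\rm BP}$ is left open [1, Sec. IV-D].
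3. When the thresholds agree, the complexity is linear. The cost per iteration can grow only if $\epsilon\ge\epsilon_{\rm BP}$ and the average edge left degree $l_{\rm avg}(t)$ diverges [1, Lemma 3].

The first part is proved by a case analysis of matrix products. The other two rest on the expected change of the degree distribution in one iteration, on the probability that two variables share two checks, and on an urn model that is simulated for each ensemble.

In this paper we derive all three parts from one notion, the *stopping labelling*. The decoder can never get past such a labelling, which gives the first part. We then write down a stopping labelling of the BP residual graph, and a single path count gives the other two. The only further input is the classical description of that graph, which [1] also uses. We reprove it in an appendix.

The threshold equality is obtained for all standard ensembles with bounded degrees and positive design rate, so the open question has a negative answer in this class. For these ensembles, with the PD run first, the expected cost is linear except possibly at finitely many $\epsilon\ge\epsilon_{\rm BP}$. Some exception is necessary. For the $(3,6)$ ensemble at $\epsilon=\epsilon_{\rm BP}$, we give an order for which $l_{\rm avg}(t)$ diverges and the expected cost is superlinear. We do not address the finite-length scaling law, which [1] proposes on empirical grounds.

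Section II treats an arbitrary code and Section III treats ensembles. Section IV discusses the exceptional erasure probabilities, and Section V concludes.

## II. TEP decoding for the BEC

### A. The TEP decoder

Fix an erasure pattern and a Tanner graph with $n$ variables, $E$ edges and degrees at most $d$. Parallel edges are allowed. The PD recovers a variable whenever some check has exactly one edge to the unknown variables. Let $S$ be the set of variables that it leaves unknown. The *BP residual graph* $R$ consists of $S$, the edges at $S$ and the checks they reach. Every check has degree at least two in $R$.

A *labelling* $\varphi$ gives each variable either the label $0$ or a formal symbol, and gives $0$ to all received variables. For a check $c$, put

$$\varphi(c)=\sum_{\text{edges }cv}\varphi(v)\pmod 2 .$$

The *weight* of $c$ is the number of symbols that survive in this sum.

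The TEP decoder starts with a different symbol on each erased variable. It applies the following steps, in any order, for as long as it can:

- If $\varphi(c)=X$ for some check $c$, replace $X$ by $0$ everywhere.
- If $\varphi(c)=X+Y$ for some check $c$, with $X\neq Y$, replace $X$ by $Y$ everywhere.

A variable is decoded when its label is $0$. This is [1, Algorithm 2]: the symbols are the remaining variable nodes, and the forms $\varphi(c)$ are the rows of the remaining matrix. We omit the parity bits, since they do not affect which steps are available.

Let $\deg X$ be the number of forms $\varphi(c)$ that contain $X$. As in [1, App. D], the cost of a step is the number of ones in the columns involved, that is, $\deg X$ or $\deg X+\deg Y$. Initialization and back-substitution take time $O(E)$. For the complexity analysis we run the PD first, as in [1, Sec. IV-D], and allow any order afterwards. We study three quantities:

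- $D$ is the number of variables of $S$ that the TEP decoder recovers.
- $W$ is the largest total cost of a run that starts with the PD.
- $Q$ is the largest value of $\sum_X(\deg X)^2$ at any time in such a run.

The degree $l_{\rm avg}(t)$ of [1] is the ratio $\sum_X(\deg X)^2/\sum_X\deg X$ at time $t$, so $Q$ bounds its numerator.

### B. TEP solution and processing order

**Definition 1.** A labelling is *stopping* if no check has weight one or two.

**Theorem 1.** *For any Tanner graph and any erasure pattern, the following hold.*

*(a) The decoded set, and the partition of the other variables by their final symbol, do not depend on the processing order. The decoded set contains that of the PD, and it can only grow when more bits are received.*

*(b) Let $\psi$ be a stopping labelling. Let $Z=\{v\in S:\psi(v)=0\}$, and let $C$ range over the classes of variables of $S$ that share a symbol of $\psi$. Then*

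$$D\le |Z|,\qquad \max(W,Q)\le dE+d^2\Big(n|Z|+\sum_C|C|^2\Big).\tag{1}$$

*Proof.* Given a stopping labelling $\psi$, let $\sigma$ be the substitution that sends the initial symbol of each erased variable $v$ to $\psi(v)$. We claim that the decoder's labelling $\varphi$ always satisfies

$$\psi=\sigma\circ\varphi.\tag{2}$$

This holds at the start. Suppose that it holds before a step that uses $c$. Then $\psi(c)=\sigma(\varphi(c))$ has weight at most two, so it is zero. Hence $\sigma(X)=0$ in a step of the first kind, and $\sigma(X)=\sigma(Y)$ in a step of the second kind. Either way, (2) is preserved.

Every run ends at a stopping labelling. By (2), any two final labellings are obtained from each other by substitution, so they have the same zeros and the same classes. PD steps are TEP steps. A final labelling for a pattern with more received bits is a stopping labelling for the original pattern. This proves (a).

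By (2), every decoded variable of $S$ lies in $Z$. Call $Z$ and the sets $C$ *blocks*. After the PD has finished, the variables involved in any one step lie in a single block $B$. The step costs at most $d|B|$ and destroys one of the at most $|B|$ symbols of $B$. Thus $B$ contributes at most $d|B|^2$ to $W$, and at most $(d|B|)^2$ to $Q$. During the PD stage both quantities are at most $dE$. Since $|Z|^2\le n|Z|$, we get (1). ∎

The gain over the PD can be strict. With checks $v_1+v_2$, $v_2+v_3$ and $v_1+v_2+v_3$, and all three bits erased, the PD recovers nothing and the TEP decoder recovers everything.

### C. Connection to previous works

The closest work is [1], and we know of no other proof of its threshold and complexity results. The decoder was extended to maximum-likelihood decoding in [7]. The related question of how much redundant checks of bounded weight can help the PD is studied in [14].

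Theorem 1 imitates the proof in [5] that the PD stops at the largest erased stopping set. The next section exploits the fact that degree-two nodes branch subcritically in the graph left by peeling. Achlioptas and Molloy [8] use this fact to control long paths in the 2-core of a random linear system; see also [9]. Components of degree-two checks are contracted in [10]. Counting paths with two extra edges is the "bicycle" method of Chvátal and Reed [11]. Appendix A adapts the method of Janson and Luczak [12] and uses the standard count of stopping sets [5], [13].

## III. TEP decoder threshold and complexity

### A. LDPC ensembles and residual graphs

Let $\lambda(x)=\sum_i\lambda_ix^{i-1}$ and $\rho(x)=\sum_j\rho_jx^{j-1}$ be edge degree distributions with node degrees at most $d$ and positive design rate. In particular, $\rho$ is not constant. In the standard ensemble $\mathrm{LDPC}[\lambda,\rho,n]$, each node has as many *sockets* as its degree, and the $E=\Theta(n)$ variable sockets are matched uniformly at random to the $E$ check sockets. Bits are erased independently with probability $\epsilon\in(0,1]$. Expectations are over the graph and the channel, and implied constants may depend on $\lambda$, $\rho$ and $\epsilon$.

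Let $y_*$ be the largest fixed point in $[0,1]$ of

$$g(y)=1-\rho(1-\epsilon\lambda(y)),$$

and put

$$x_*=\epsilon\lambda(y_*),\qquad \nu=g'(y_*)=\epsilon\lambda'(y_*)\rho'(1-x_*).$$

The BP threshold is $\epsilon_{\rm BP}=\sup\{\epsilon\in[0,1]:y_*=0\}$. We call $\epsilon$ *exceptional* if $\nu\ge1$.

**Theorem 2.** *For every ensemble as above, the following hold.*

*(a) There are finitely many exceptional $\epsilon$, and none is below $\epsilon_{\rm BP}$.*

*(b) If $\epsilon$ is not exceptional, then*

$$\mathbb E D=O(1),\qquad \mathbb E W=O(n),\qquad \mathbb E Q=O(n).$$

*(c) The bit erasure probability of the TEP decoder tends to zero for $\epsilon<\epsilon_{\rm BP}$, and stays bounded away from zero as $n\to\infty$ for $\epsilon>\epsilon_{\rm BP}$. That is, $\epsilon_{\rm TEP}=\epsilon_{\rm BP}$.*

In (b), the bound on $Q$ controls $l_{\rm avg}(t)$, by which [1] measures the cost per iteration. Its maximum has bounded expectation over the times at which at least a fixed positive fraction of the edges remains.

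We need some classical facts about the PD alone [3], [4]. Let $m$ be the number of edges of $R$, and let $d_v$ be the degree of $v$. When $m>0$, let $b$ be the fraction of edges of $R$ whose check has degree two in $R$, and let

$$a=\frac1m\sum_{v\in S}d_v(d_v-1).$$

**Lemma 1.** *Given its sockets, $R$ is a uniformly random matching of them. Suppose further that $\epsilon$ is not exceptional.*

*(i) If $y_*=0$, then $\mathbb E|S|=O(1)$.*

*(ii) If $y_*>0$ and $\delta>0$ is fixed, then $|m/E-x_*y_*|<\delta$ and $|ab-\nu|<\delta$ with probability $1-e^{-\Omega(n)}$.*

*Proof.* See Appendix A. ∎

### B. A stopping labelling of the residual graph

Call a check *heavy* if its degree in $R$ is at least three. Call a subgraph of $R$ *thin* if it contains at most four heavy checks. Two parallel edges count as a cycle.

**Lemma 2.** *Suppose that no connected thin subgraph contains two distinct cycles. Then there is a stopping labelling with the following properties.*

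*(i) Any two variables with the same symbol are joined by a thin path.*

*(ii) Each variable of $Z$ lies in a connected thin subgraph that contains a cycle.*

*Proof.* The components left after deleting the heavy checks from $R$ are called *clusters*. Let $\Gamma$ be obtained from $R$ by contracting each cluster to one node. By hypothesis, no connected subgraph of $\Gamma$ with at most four checks contains two cycles.

A *seed* is a heavy check with two edges to the same cluster, so it lies on a cycle of length two in $\Gamma$. A cluster is *dead* if it is adjacent to a seed, and *live* otherwise. A *link* is a heavy check with exactly two edges to live clusters. A link is not a seed, and it shares a dead cluster with some seed. None of the following can occur:

1. A heavy check $c$ that is not a seed has two edges to dead clusters.
2. Two links $c\ne c'$ share a live cluster.
3. A heavy check $c$ is adjacent to both live clusters of a link $c'\ne c$.

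In case 1, take $c$ and a seed adjacent to each of the two dead clusters. In case 2, take $c$, $c'$ and, for each of them, a seed with which it shares a cluster. In case 3, take $c$, $c'$ and a seed that shares a cluster with $c'$. These at most four checks span a connected subgraph of $\Gamma$. If two different seeds were taken, it contains their two cycles. Otherwise it contains the cycle of the one seed and a cycle through $c$. Both are impossible.

Give the label $0$ to the dead clusters and to all variables outside $S$. Give each live cluster its own symbol, except that the two live clusters of a link share one. These pairs are disjoint because case 2 is excluded.

Checks outside $R$, checks of degree two in $R$, seeds and links all have weight zero. Any other check has at least two edges to live clusters, because case 1 is excluded. It is not a link, so it has at least three. These edges carry distinct symbols, because the check is not a seed and case 3 is excluded. Hence the labelling is stopping.

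For (i), use a path through at most one link. For (ii), use a seed together with its adjacent clusters. ∎

### C. Expected number of thin paths

A *chord* of a path is an edge outside the path that joins two of its nodes. Let $N_{k,j}$ count the directed thin paths of $R$ with $k\ge1$ edges and $j$ distinguished chords.

**Lemma 3.** *Condition on the sockets of $R$, and suppose that $ab\le\theta$, where $0<\theta<1$. For $j\in\{0,1,2\}$ and $k+2\le\sqrt m$,*

$$\mathbb E N_{k,j}=O\big(k^8\,\theta^{k/2}\,m^{1-j}\big),\tag{3}$$

*with a constant that depends only on $d$ and $\theta$.*

*Proof.* A path is specified by its two end sockets and by an ordered pair of sockets at each of its $k-1$ inner nodes. There are at most $(2m)^2$ choices for the ends. There are $am$ ordered pairs at variables, $bm$ at checks of degree two, and at most $dm$ at heavy checks.

The positions of the heavy checks can be chosen in $O(k^4)$ ways. All but at most nine inner nodes then fall into consecutive couples of one variable and one check of degree two. Each couple has at most $\theta m^2$ choices, and each remaining node has at most $dm$. So there are $O(k^4\theta^{k/2}m^{k+1})$ candidate paths, and $O(k^2)$ candidates for each chord.

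A candidate prescribes $r=k+j\le\sqrt m$ edges. It is present with probability $1/[m(m-1)\cdots(m-r+1)]\le2m^{-r}$. Multiplying gives (3). ∎

### D. Proof of Theorem 2

*Part (a).* We may assume $\epsilon<1$. Then $g(1)<1$, so $g(y)<y$ on $(y_*,1]$ and $\nu\le1$.

If $y_*=0$, then $\lambda(0)=0$ and $\nu=\epsilon\lambda'(0)\rho'(1)$, which equals one for at most one $\epsilon$. Since $g$ increases with $\epsilon$, this formula and the bound $\nu\le1$ hold throughout $(0,\epsilon_{\rm BP})$. Hence $\nu<1$ there.

If $y_*>0$, then $\epsilon=h(x_*)$, where $h(x)=x/\lambda(1-\rho(1-x))$, and $h'(x_*)=(1-\nu)/\lambda(y_*)$. So $\nu=1$ makes $\epsilon$ a critical value of the rational function $h$. There are finitely many such values.

*Part (b).* By (1), it suffices to choose a stopping labelling with

$$\mathbb E|Z|=O(1),\qquad \mathbb E\sum_C|C|^2=O(n).\tag{4}$$

If $y_*=0$, the all-zero labelling does this, by Lemma 1(i).

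Let $y_*>0$, and put $\theta=(1+\nu)/2$ and $L=\lfloor\sqrt m\rfloor-2$. Call $R$ *good* if

$$m\ge x_*y_*E/2,\qquad ab\le\theta,\qquad N_{L,0}=0,\qquad N_{k,2}=0\ \text{ for all }k\le L.$$

By Lemma 1(ii), estimate (3) and Markov's inequality, $R$ is good with probability $1-O(1/n)$. When it is not good, we use the all-zero labelling. This adds $O(1)$ to $\mathbb E|Z|$.

When $R$ is good, every thin path has fewer than $L$ edges. A minimal connected graph with two cycles consists of two cycles joined by a path, possibly of length zero, or of three paths with the same two ends. In each case it is a path with two chords. So Lemma 2 applies, and we use its labelling.

By Lemma 2(ii), each variable of $Z$ starts a thin path with one chord: take a shortest path to the cycle within the given subgraph, and continue around the cycle. With Lemma 2(i), this gives

$$|Z|\le\sum_{k\le L}N_{k,1},\qquad \sum_C|C|^2\le n+\sum_{k\le L}N_{k,0}.$$

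Now (3) yields (4).

*Part (c).* For $\epsilon<\epsilon_{\rm BP}$, the PD alone leaves $O(1)$ bits in expectation. For $\epsilon>\epsilon_{\rm BP}$, choose a non-exceptional $\epsilon'\in(\epsilon_{\rm BP},\epsilon)$. At $\epsilon'$, Lemma 1(ii) gives $\mathbb E|S|\ge\mathbb Em/d=\Omega(n)$, while $\mathbb ED=O(1)$. So the TEP decoder leaves $\Omega(n)$ bits in expectation at $\epsilon'$. By Theorem 1(a), it leaves at least as many at $\epsilon$. ∎

## IV. TEP decoding at the exceptional erasure probabilities

For bounded degrees, the decoder can always be implemented in time $O(n\log n)$, by the standard union-by-size rule. When $\varphi(c)=X+Y$, eliminate the symbol carried by fewer variables, and add its column to the other in place. Each step then takes time proportional to the number of relabelled variables. A variable is relabelled only when it is decoded or when its class at least doubles, so at most $1+\log_2n$ times. This holds for every graph, erasure pattern and order.

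The linear bounds of Theorem 2(b), however, can fail at an exceptional value.

**Lemma 4.** *For the regular $(3,6)$ ensemble at $\epsilon=\epsilon_{\rm BP}$, both $\mathbb EW/n$ and $\mathbb EQ/n$ tend to infinity.*

*Proof.* See Appendix B. ∎

Thus equality of the thresholds does not by itself give a constant cost per iteration for every $\epsilon$ and every order. The first sentence of [1, Lemma 3] must be read together with that lemma's proviso on the divergence of $l_{\rm avg}(t)$.

For this ensemble and $\epsilon>\epsilon_{\rm BP}$, we have $a=2$. The ratio of degree-two checks to variables in $R$ is therefore $3b/2$, which converges to $3\nu/4$. This limit tends to $3/4$ as $\epsilon\downarrow\epsilon_{\rm BP}$. That agrees with the transition near $74\%$ in the urn simulations of [1, Sec. IV-D], but not with the ratio $0.625$ quoted there.

## V. Conclusions

For any code, the TEP decoder ends at a stopping labelling from which all others are obtained by substitution. For standard ensembles with bounded degrees and positive design rate, and for non-exceptional $\epsilon$, one such labelling can be read off the BP residual graph. It shows that the decoder recovers $O(1)$ more bits than BP in expectation and, when the PD is run first, has linear expected cost. The two thresholds therefore coincide. Our constants depend on $\epsilon$, so this is consistent with the finite-length gains observed in [1] near the threshold. We have not determined whether a suitable order achieves linear expected cost at the exceptional values.

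## Appendix A. The BP residual graph: proof of Lemma 1

### 1) Uniformity

Give every socket an independent uniform mark in $[0,1]$. To *expose* an unmatched socket, match it to the unmatched socket of largest mark on the opposite side, called its *partner*. Let $x$ and $y$ be the marks of the latest partner on the check side and on the variable side, respectively. Initially $x=y=1$.

First expose the sockets of the received variables. Then, while some check has exactly one unmatched socket, expose that socket and then the other sockets of the variable reached. Make all choices by a fixed rule that ignores the marks.

Given the past, the unmatched marks are independent and uniform on $[0,x]$ or $[0,y]$, according to their side. So each partner is uniformly distributed, and the process is the PD run on a uniform matching that is revealed as needed. The unrevealed part at the end is $R$, which is therefore uniform given its sockets.

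### 2) Degrees

Let $M$ be the current number of unmatched sockets on each side. Let $M_2$ and $M_{\ge2}$ count those at checks with exactly two, and at least two, unmatched sockets. We use three observations, the last two at the times between PD steps.

- An exposure multiplies $xy$ by the maximum of $M$ independent uniform variables. So the successive values of $xy$ are distributed as $E$ independent uniform variables listed in decreasing order.
- The unknown variables are the erased ones whose marks are all below $y$.
- For $j\ge2$, a check has $j$ unmatched sockets exactly when it has $j$ marks below $x$. Indeed, a check socket with mark below $x$ can have been matched only as the last socket of its check.

The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that the empirical distribution function of $N$ independent identically distributed variables is uniformly within $\eta$ of the true one, except with probability at most $2e^{-2N\eta^2}$. Apply it to the $E$ uniform variables above. For each degree, apply it also to each order statistic of the marks of a check, and to the largest mark of a variable, replaced by $2$ if the bit is received.

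For any fixed $\eta>0$, with probability $1-e^{-\Omega(n)}$, the following then hold up to an error $\eta$ at all times between steps:

$$\frac ME\approx xy,\qquad \frac ME\approx\epsilon y\lambda(y),\qquad \frac1E\sum_{v\text{ unknown}}d_v(d_v-1)\approx\epsilon y^2\lambda'(y),\tag{5}$$

$$\frac{M_2}E\approx x^2\rho'(1-x),\qquad \frac{M_{\ge2}}E\approx x\big(1-\rho(1-x)\big).\tag{6}$$

As long as $y$ exceeds a fixed positive constant, (5) gives $x=\epsilon\lambda(y)+O(\eta)$, and hence

$$\frac{M-M_{\ge2}}E=\epsilon\lambda(y)\big(y-g(y)\big)+O(\eta).\tag{7}$$

The left side is nonnegative, and it vanishes exactly when the PD stops. The main term on the right is positive on $(y_*,1]$. If $y_*>0$ and $\nu<1$, it is negative just below $y_*$. Moreover, for small $\eta$, $y$ cannot jump over a given interval, because a step changes $M$ by at most $d$ and $\epsilon y\lambda(y)$ is strictly increasing.

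So, for non-exceptional $\epsilon$ and $\eta$ small enough, the PD stops with $y$ as close to $y_*$ as we wish. If $y_*>0$, then (5) and (6) give

$$\frac mE\approx x_*y_*,\qquad ab\approx\frac{\epsilon y_*^2\lambda'(y_*)\cdot x_*^2\rho'(1-x_*)}{(x_*y_*)^2}=\nu,$$

with arbitrarily small errors. This proves (ii).

### 3) Small stopping sets

Let $y_*=0$ and $\nu<1$. By the above, for any fixed $\delta>0$ we have $m\le\delta E$ with probability $1-e^{-\Omega(n)}$. Also $\lambda(0)=0$, and we can choose $\alpha>\epsilon\lambda'(0)$ and $\beta>\rho'(1)$ with $\alpha\beta<1$.

A stopping set is a set of variables to which no check has exactly one edge. The expected number of erased stopping sets with $w$ edges is

$$A_w=\binom Ew^{-1}\cdot[z^w]\prod_v(1+\epsilon z^{d_v})\cdot[t^w]\prod_c\big((1+t)^{d_c}-d_ct\big),$$

where $d_c$ is the original degree of $c$. For small positive $z$ and $t$, the two products are at most $e^{\alpha Ez^2/2}$ and $e^{\beta Et^2/2}$.

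For $\delta$ small and $1\le w\le\delta E$, bound the coefficients by evaluating at $z^2=w/(\alpha E)$ and $t^2=w/(\beta E)$. Since $\binom Ew\ge(E-w)^w/w!$ and $w!\le ew(w/e)^w$, we obtain

$$A_w\le ew\left(\frac{\sqrt{\alpha\beta}}{1-\delta}\right)^{w}.$$

Take $\delta<1-\sqrt{\alpha\beta}$. As $S$ is an erased stopping set,

$$\mathbb E|S|\le\sum_{1\le w\le\delta E}wA_w+ne^{-\Omega(n)}=O(1).$$

This proves (i). ∎

## Appendix B. The $(3,6)$ ensemble at threshold: proof of Lemma 4

We use two published facts about the PD for this ensemble at $\epsilon=\epsilon_{\rm BP}$ [15, Sec. 2.3 and Lemma 3.1]. First, $g$ has a single positive fixed point $y_*$, and $g'(y_*)=1$. Second, for a small enough fixed $\gamma>0$, the probability that $|S|\ge\gamma n$ tends to $1/2$.

Equations (5)–(7) hold for every $\epsilon$. They show that, on the event $|S|\ge\gamma n$ and up to probability $o(1)$, the PD stops at $y=y_*+o(1)$. Then $a=2$ and $b=1/2+o(1)$.

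Explore the cluster of a uniformly chosen variable of $S$, revealing one edge of $R$ at a time. Over any bounded number of steps, no node is met twice with probability $1-o(1)$, and each new check has degree two with probability $1/2+o(1)$. The exploration therefore converges to a branching process with offspring law $\mathrm{Bin}(3,1/2)$ at the root and $\mathrm{Bin}(2,1/2)$ elsewhere. This process is critical, so its total size $T$ is finite almost surely and $\mathbb ET=\infty$.

Consider the run that, after the PD and before using any heavy check, merges each cluster into one symbol by adding one variable at a time. Take a cluster with $s$ variables that is a tree and meets no heavy check twice. Its growing symbol has degree $j+2$ when $j$ variables carry it. So this cluster costs at least $s(s-1)/2$, and it ends with squared degree at least $s^2$. Summing over such clusters gives, for every fixed $k$,

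$$\liminf_{n\to\infty}\frac{\min(\mathbb EW,\mathbb EQ)}n\ \ge\ \frac\gamma4\,\mathbb E\big[(T-1)\mathbf 1_{\{T\le k\}}\big].$$

The right side tends to infinity with $k$. ∎
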